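# How Many Moments Does Confounding-Robust Policy Evaluation Need in the Infinite Horizon?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on the long-run value of a policy under unobserved confounding rest on a sensitivity model that holds at every state. With a single decision, it is enough to bound the variance of the propensity weights. We determine how far the pointwise model of Kallus and Zhou (2020) can be weakened in this direction, when only a $p$-th moment of the weights is controlled.

For chains with mixing time $\tau$ and propensities at least $b$, the tolerable level of confounding is $b^{\tau/p}$, up to factors polynomial in $\tau$. For chains that are hypercontractive with correlation $\rho$, we find an exact critical moment. Above it, the width of the partially identified set is at most linear in the confounding level, regardless of the number of states. At or below it, every positive level can make the sharp bounds vacuous, even with i.i.d. confounders. For two equally likely actions the critical moment is $1/(1-\rho^2)$. We also locate the thresholds for unbounded rewards and for the stationary density ratio. A single Gaussian autoregression attains all of them.

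## 1 Introduction

Sequential decision policies in healthcare and operations often have to be assessed from logs that omit some of what the original decision-maker knew. Kallus and Zhou [1] bound the long-run value of a new policy from such logs. They assume that the confounder is memoryless and that it changes the odds of each action by at most a factor $\Gamma$ at every state.

A pointwise bound is hard to defend, since one rare state can determine $\Gamma$. In the one-decision setting, Zhang and Zhao [2] therefore replace it by a second-moment bound and still obtain informative sharp intervals. The same step is attractive in reinforcement learning (RL). Indeed, [1] notes that its method accommodates other ambiguity sets, and it lists infinite state spaces as future work.

In this work, we ask how much of the pointwise bound the infinite horizon needs. The obstacle is feedback. A moment is computed under the behavior policy, so it permits strong confounding at rare states. That confounding can send the evaluation policy to rarer states, where still stronger confounding is permitted.

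We make three contributions. We show that in terms of mixing time this feedback has an exponential cost, and we find the exponent (Theorem 1). We find the exact number of moments that stops it in hypercontractive chains, for bounded and for unbounded rewards (Theorems 2 and 3). Finally, we construct confounded systems that match these thresholds and whose logs are exactly those of a randomized experiment on a Gaussian autoregression (Theorem 4).

## 2 Problem setup

We use the model of [1]. A Markov decision process (MDP) has an observed state $s$ and an unobserved state $u$, both in standard Borel spaces. It has finitely many actions, and at least two. The behavior policy is $\pi_b(a\mid s,u)>0$, the evaluation policy is $\pi_e(a\mid s)$, and the reward is $\Phi(s)$.

**Assumption 1 (Ergodicity).** Both policies induce positive Harris recurrent chains. Their stationary laws are $\mu_b$ and $\mu_e$.

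**Assumption 2 (Memoryless confounding).** The density ratio $w=d\mu_e/d\mu_b$ exists and depends only on $s$.

We also write $\mu_b,\mu_e$ for the marginal laws of $s$, and $\mathbb E$ for expectation under the stationary behavior process. The target is $R_e=\mu_e(\Phi)$.

The data give the stationary law of $(s,a,s')$. They therefore give the propensities $\pi_b(a\mid s)$ and the conditional laws $P_a(s,ds')$. An analyst who ignores confounding uses the *nominal kernel* $P=\sum_a\pi_e(a\mid s)P_a$.

**Assumption 3 (Overlap).** For all $s,a$ we have $\pi_b(a\mid s)\ge b>0$. The kernel $P$ has an invariant law $\nu$, equivalent to $\mu_b$, with
$$\frac{d\nu}{d\mu_b}(s)\,\frac{\pi_e(a\mid s)}{\pi_b(a\mid s)}\le C.$$

Necessarily $b\le 1/2$. The nominal value is $R_0=\nu(\Phi)$. We write $\|f\|_v$ for the $L^v(\nu)$ norm of a function, and $\|m\|$ for the total mass of $|m|$ when $m$ is a signed measure.

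## 3 Off-policy evaluation under average-case confounding

### 3.1 Sensitivity model

Let $h=\pi_b(a\mid s)/\pi_b(a\mid s,u)$. For $p\in[1,\infty)$ and a budget $\eta>0$, we require
$$\big(\mathbb E|h-1|^p\big)^{1/p}\le\eta. \tag{1}$$
The pointwise model implies (1) for every $p$, with $\eta=\Gamma-1$. For $p=2$, condition (1) is the model of [2] applied to each action, up to a factor that depends on $b$.

### 3.2 The partially identified set

Call an MDP with a behavior policy *compatible* if it satisfies Assumptions 1 and 2, obeys (1), and reproduces the law of $(s,a,s')$. Let $\underline R_e$ and $\overline R_e$ be the infimum and supremum of $R_e$ over compatible models. Two lemmas translate the study of these bounds into a perturbation problem for $P$.

**Lemma 1 (Marginalization).** Under Assumption 3, every compatible model has $\mu_e\ll\nu$, and $\mu_e$ is invariant for a Markov kernel $Q(s,ds')=g(s,s')P(s,ds')$ with
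$$g\ge b,\qquad \|g-1\|_{L^p(\nu\otimes P)}\le\delta:=C^{1/p}\eta .$$

**Lemma 2 (Realization).** Let $b\le1/2$. Let $P$ and $Q=gP$ be positive Harris kernels with $b<g<\infty$ and with invariant laws $\nu$ and $\mu\ll\nu$. There is a two-action model with i.i.d. confounders and $\mu_e=\mu$ that satisfies Assumptions 1–3 with $C=1/b$. Its observed trajectory is the $P$-chain together with independent Bernoulli($b$) actions, and
$$\mathbb E|h-1|^p=\int|g-1|^p\,\big\{b+b^p(g-b)^{1-p}\big\}\,d(\nu\otimes P). \tag{2}$$

All our lower bounds use Lemma 2. They therefore persist if the analyst knows the law of the whole trajectory and knows that the confounders are i.i.d.

## 4 The price of an average bound in terms of mixing time

Say that $P$ *mixes in time* $\tau$ if any two rows of $P^\tau$ are within total variation distance $1/2$.

**Theorem 1.** Let $p\in[1,\infty)$, and let rewards lie in $[0,1]$.

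(i) If Assumption 3 holds and $P$ mixes in time $\tau$, every compatible model satisfies
$$|R_e-R_0|\le 6\tau\delta+b^{-\tau}\big(24\,\tau^2\log(1/b)\,\delta\big)^p .$$

(ii) For all $\tau\ge1$, $b\le1/2$ and $\eta\le1$, some instance on $\tau+1$ states meets these hypotheses with $C=1/b$ and has
$$\underline R_e\le\eta/3,\qquad \overline R_e\ge1-\tfrac43\,b^{\tau}(4\tau/\eta)^p .$$

Fix $b$ and $C$. The bounds are narrow when $\eta\ll\tau^{-2}b^{\tau/p}$, and they can be nearly $[0,1]$ when $\tau b^{\tau/p}\ll\eta\ll1$. For fixed $p$, the budget must thus be exponentially small in the mixing time. A polynomially small budget suffices exactly when $p$ is at least of order $\tau/\log\tau$.

## 5 The critical moment

On unbounded state spaces the worst-case mixing time is often infinite. We replace it with a condition that does not involve the size or the dimension of the space. Like Assumption 3, it concerns only observable quantities.

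**Assumption 4 (Hypercontractivity).** For some $\rho\in(0,1)$, we have $\|Pf\|_v\le\|f\|_{1+\rho^2(v-1)}$ for all $f$ and all $v\ge1$.

Write $\sigma^2=1-\rho^2$. Nelson's theorem [3] states that the kernel $P(s,\cdot)=N(\rho s,\sigma^2)$, with $\nu=N(0,1)$, satisfies Assumption 4. The assumption is preserved by products. It also holds for regularly sampled reversible processes that satisfy a logarithmic Sobolev inequality [4].

**The thresholds.** Define
$$p_k=1+\frac{1-\rho^2}{(\theta_k-\rho)^2}\qquad(0\le k\le\infty),$$
where
$$\theta_0=\rho^{-b/(1-b)},\qquad \theta_k=\Big(\frac{1-b\rho^k}{1-b}\Big)^{1/k}\quad(0<k<\infty),\qquad\theta_\infty=1 .$$

To interpret them, let $p>1$ and put
$$c=\frac{\sigma}{\sqrt{p-1}},\qquad\theta=\rho+c,\qquad A=\begin{cases}\rho&\text{with probability }b,\\ \theta&\text{with probability }1-b.\end{cases}$$
In the Gaussian chain, a nominal step multiplies a large state by about $\rho$. Confounding can multiply it by about $\theta$ at negligible cost. Since $g\ge b$, at least a fraction $b$ of the steps remain nominal. The most dangerous dynamics are therefore a product of independent copies of $A$.

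Writing $\mathsf E$ for expectation over these multipliers,
$$p>p_0\iff \mathsf E\log A<0,\qquad p>p_k\iff\mathsf EA^k<1,\qquad p>p_\infty\iff\theta<1. \tag{3}$$
By the power mean inequality, $p_k$ increases with $k$, and it tends to $p_\infty=2/(1-\rho)$. Since $b\le1/2$, we have $p_0\ge1/(1-\rho^2)$, with equality when $b=1/2$.

**Bounded rewards.** Fix $\rho$, $b$ and $C\ge1/b$. Let $W(\eta)$ be the supremum of $\overline R_e-\underline R_e$ over instances that satisfy Assumptions 3 and 4 and have rewards in $[0,1]$. Below, $K$ denotes finite constants that depend only on $p,\rho,b,C$ and, where present, $k$.

**Theorem 2 (Critical moment).** If $p\le p_0$, then $W(\eta)=1$ for every $\eta>0$. If $p>p_0$, then
$$\tfrac14\min\{\eta,\tfrac12\}\le W(\eta)\le K\eta .$$
Both statements remain true if $W$ is restricted to finite observed state spaces.

No intermediate rate occurs. If $\rho=e^{-1/T}$, then $p_0\sim2(1-b)^2T$ as $T\to\infty$. The number of moments required is therefore proportional to the correlation time.

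**Unbounded rewards and the density ratio.** The next inequality shows that the random product governs every hypercontractive chain, Gaussian or not.

**Proposition 1.** Suppose Assumptions 3 and 4 hold and $p>p_0$. Let $A_1,A_2,\dots$ be independent copies of $A$, and set
$$V=B\sum_{j\ge0}A_1^2\cdots A_j^2,\qquad B=pc\theta\,\big(1+\log(1+2\delta)\big).$$
Then $V<\infty$ almost surely, and every compatible model satisfies
$$\mu_e(f)\le e\,\mathsf E\|f\|_V\qquad\text{for all } f\ge0.$$

**Theorem 3.** Under Assumptions 3 and 4, every compatible model satisfies the following.

(i) If $0<k<\infty$, $p>p_k$, and $\|\Phi\|_v\le\Lambda v^{k/2}$ for all $v\ge1$, then $|R_e|\le K\Lambda\,(1+\log(1+\eta))^{k/2}$.

(ii) If $p>p_\infty$, then $\mathbb Ew^2\le K(1+\eta)^K$.

For Gaussian $\nu$, the growth condition in (i) holds for $\Phi(s)=|s|^k$.

## 6 Matching example: a confounded autoregression

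**Theorem 4.** Suppose the observed states follow $s_{t+1}=\rho s_t+\sigma Z_t$, with i.i.d. standard normal $Z_t$. Suppose the observed actions are i.i.d. Bernoulli($b$) and independent of the states, with $b\le 1/2$. Let $\pi_e$ always take action 1. Then, for every $\eta>0$:

(i) If $p\le p_0$ and $\Phi(s)=\mathbb I[s>r]$ for any real $r$, then $\underline R_e=0$ and $\overline R_e=1$.

(ii) If $0<k<\infty$, $p\le p_k$ and $\Phi(s)=|s|^k$, then $\overline R_e=\infty$.

(iii) If $p<p_\infty$, then $\mathbb Ew^r$ is unbounded over compatible models for every $r>1$.

For a variance budget and two equally likely actions, Theorems 2–4 give the following picture of this autoregression.

| Goal under $p=2$, $b=1/2$ | Attainable exactly when |
|---|---|
| Bounds on bounded rewards that shrink as $\eta\to0$ | $\rho^2<1/2$ |
| A finite bound on the quadratic cost $s^2$ | $\rho^2<1/5$ |
| A bound on some moment $\mathbb Ew^r$ with $r>1$ | Never |

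An averaged Kullback–Leibler budget is vacuous here for every $\rho\in(0,1)$. This follows because $p_0>1$ and $h\log h-h+1\le K|h-1|^p$ for $1<p\le2$.

## 7 Related work, discussion, and conclusions

**Sensitivity analysis in RL.** The work following [1] develops robust dynamic programming, estimation and lower bounds for memoryless confounders [5–8]. Other work allows confounders to persist [9, 10]. These papers bound confounding pointwise. Our obstruction is different from that of persistence, since our confounders are i.i.d.

**Average-case sensitivity models.** The closest model is that of [2], which also emphasizes the constraint $h\ge\pi_b(a\mid s)$. That constraint is what separates our thresholds: they all tend to $p_\infty$ as $b\to0$. Huang and Pimentel [11] study a related variance model. Both papers treat one decision. Our negative results do not concern models that bound a divergence separately at each observed state [12], or that add a budget to a fixed pointwise bound [13].

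**Perturbation of Markov chains.** Standard bounds control the perturbation uniformly over states, possibly relative to a Lyapunov function [14, 15]. The closest work in technique is that of Wang [16]. It uses hypercontractivity to obtain invariant laws for diffusions under an exponential moment condition on the drift perturbation, with a constant that is sharp for the Ornstein–Uhlenbeck process. It has no counterpart of the floor $g\ge b$ or of the resulting random product.

**Borrowed tools.** The variable $V$ is a perpetuity of the kind studied by Kesten [17]. The weight in Appendix C.3 follows Hairer and Mattingly [18]. Appendix D adapts the drift criterion for non-positivity in [19, Section 11.5]. Taking the confounder to be the potential outcome, as in Lemma 2, is a standard device in sharpness proofs [20]. Hu and Wager [21] use chains of consecutive successes for lower bounds in unconfounded off-policy evaluation.

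**Conclusions and future work.** In hypercontractive chains, the pointwise assumption of [1] can be weakened to a $p$-th moment for every $p>p_0$, and no further. This is a statement about the class: a particular chain may need fewer moments, and on a fixed finite ergodic chain the width always tends to zero with $\eta$. We leave open the polynomial factors in Theorem 1, the integrability of $w$ at exactly $p=p_\infty$, and the computation of sharp bounds for a given instance.

---

**Outline of the appendix**

- Appendix A proves Lemmas 1 and 2.
- Appendix B proves Theorem 1.
- Appendix C proves the upper bounds under hypercontractivity.
- Appendix D proves the matching lower bounds.

## A Proofs: Model and partial identification

**Proof of Lemma 1.** Let $T(ds'\mid s,u,a)$ be the law of the next observed state, and put $g_a(s,s')=\mathbb E[h\mid s,a,s']$. Since $h\ge\pi_b(a\mid s)$, we have $g_a\ge b$. Bayes' rule gives $h\,\mu_b(du\mid s,a)=\mu_b(du\mid s)$, so
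$$\int T(ds'\mid s,u,a)\,\mu_b(du\mid s)=g_a(s,s')P_a(s,ds').$$
By Assumption 2, $\mu_e(du\mid s)=\mu_b(du\mid s)$. Hence $\mu_e$ is invariant for the Markov kernel $Q=\sum_a\pi_e(a\mid s)g_aP_a$. Also $\mu_e\ll\mu_b\ll\nu$.

We have $Q=gP$, where $g$ is the conditional mean of $g_a$ given $(s,s')$ under the law $\nu(ds)\pi_e(a\mid s)P_a(s,ds')$. This law is at most $C$ times the observed law. Two applications of Jensen's inequality give
$$\int|g-1|^p\,d(\nu\otimes P)\le C\,\mathbb E|h-1|^p.$$
On the null set of states where these identities fail, set $g=1$. ∎

**Proof of Lemma 2.** Draw $u_t$ i.i.d. uniform on $[0,1]$. Choose a measurable map $y(s,u)$ that has law $Q(s,\cdot)$ for each $s$. Action 1 moves to $y(s,u)$, and action 0 moves to an independent draw from $P(s,\cdot)$. Set
$$\pi_b(1\mid s,u)=\frac{b}{g(s,y(s,u))}\in(0,1),\qquad\pi_e(1\mid s)=1 .$$

Given the observed past and the current state $s$, the event $\{a=1,\ s'\in dy\}$ has probability $(b/g)\,Q(s,dy)=bP(s,dy)$. So action 0 has probability $1-b$, and it too is followed by a $P$-step. This is the stated observed law.

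Under $\pi_e$ the states follow $Q$. The two stationary laws are the products of $\nu$ and of $\mu$ with the uniform law. Attaching a fresh uniform coordinate preserves positive Harris recurrence, so Assumptions 1–3 hold.

On $\{a=1\}$ we have $h=g$, and $y$ has measure $bP(s,dy)$. On $\{a=0\}$ we have $h-1=b(1-g)/(g-b)$, and $y$ has measure $(g-b)P(s,dy)$. Adding the two contributions gives (2). ∎

## B Proof of Theorem 1

**Part (i).** Let $\ell=\lceil4\tau\log(1/b)\rceil$, $n=\ell\tau$ and $\lambda=1/(4n)$. Then $(3/4)^\ell\le b^\tau$ and $n\le6\tau^2\log(1/b)$.

Split $g-1=\Delta_0+\Delta_1$, where $\Delta_0=(g-1)\,\mathbb I[|g-1|\le\lambda]$. Write $\bar\Delta_i(s)=\int\Delta_i(s,s')P(s,ds')$, so that $\bar\Delta_0=-\bar\Delta_1$. Put $g_0=1+\Delta_0-\bar\Delta_0$. Then $Q_0=g_0P$ is a Markov kernel. With integrals taken under $\nu\otimes P$,
$$|g_0-1|\le2\lambda,\qquad\int|g_0-1|\le2\delta,\qquad\int|g-g_0|\le2\int|\Delta_1|\le2\delta^p\lambda^{1-p}.$$

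If a Markov kernel dominates $xP$, its $\tau$-th power dominates $x^\tau P^\tau$. That power therefore contracts signed measures of zero mass by the factor $1-x^\tau/2$. The factor is at most $3/4$ for $Q_0$ and at most $1-b^\tau/2$ for $Q$.

Let $\nu_n=\nu Q_0^n$. Telescoping gives
$$\|\nu_n-\nu\|\le4\tau\|\nu Q_0-\nu\|\le8\tau\delta.$$
Also $\nu_n\le(1+2\lambda)^n\nu\le2\nu$, so
$$\|\nu_nQ-\nu_n\|\le\|\nu_n(Q-Q_0)\|+\|(\nu Q_0-\nu)Q_0^n\|\le4\delta^p(4n)^{p-1}+2\delta b^\tau .$$
Since $\nu_nQ^t\to\mu_e$, telescoping again gives $\|\mu_e-\nu_n\|\le2\tau b^{-\tau}\|\nu_nQ-\nu_n\|$. Therefore
$$|R_e-R_0|\le\tfrac12\|\mu_e-\nu\|\le6\tau\delta+4\tau(4n)^{p-1}b^{-\tau}\delta^p\le6\tau\delta+b^{-\tau}(4n\delta)^p .$$

**Part (ii).** Take states $0,\dots,\tau$ and $\Phi(s)=\mathbb I[s\ne0]$. Put $r=1/(4\tau)$ and $\varepsilon=(\eta r)^p\le \eta r$. Define a chain $P^{(x)}$ as follows:

- From $0$, it jumps to $\tau$ with probability $\varepsilon$, and otherwise stays.
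- From $j\ge1$, it moves to $j-1$ with probability $x$, and otherwise jumps to $\tau$.

Passing from $\tau$ to $0$ requires $\tau$ consecutive downward moves, which takes mean time $H(x)=\sum_{i=1}^\tau x^{-i}$. The long-run value is thus $\varepsilon H(x)/(1+\varepsilon H(x))$.

Set $P=P^{(1-r)}$ and $Q=P^{(b(1+r))}$. Every row of $P^\tau$ puts mass at least $(1-r)^\tau\ge3/4$ on $0$, so $P$ mixes in time $\tau$. Moreover,
$$H(1-r)\le\frac1{3r},\qquad H(b(1+r))\ge\tfrac34b^{-\tau}.$$
Hence $R_0\le\varepsilon/(3r)\le\eta/3$, while the value of $Q$ is at least $1-\frac43b^\tau/\varepsilon$.

It remains to check the budget. At state $0$ we have $g=1$. On downward moves $b+2br\le g\le1$, so the integrand in (2) is at most $r^{1-p}$. On jumps from $j\ge1$ we have $3/2\le g\le1/r$, so the integrand is at most $r^{-p}$, and these jumps have probability $r$. Therefore
$$\mathbb E|h-1|^p\le2r^{1-p}R_0\le\tfrac23\eta^p.$$
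Applying Lemma 2 to $Q$, and to $P$ itself, gives two compatible models with the required values. ∎

## C Proofs: Upper bounds under hypercontractivity

Throughout this appendix $p>p_0\ge1/\sigma^2$ and $q=p/(p-1)$. By Lemma 1,
$$Q=bP+(1-b)G,$$
where $G=\gamma P$ is a Markov kernel with $\gamma=1+(g-1)/(1-b)$. Thus $\|\gamma\|_{L^p(\nu\otimes P)}\le1+2\delta$.

Let $(J_i,A_i)$ be i.i.d., equal to $(P,\rho)$ with probability $b$ and to $(G,\theta)$ otherwise. Then $Q^n=\mathsf E[J_1\cdots J_n]$.

### C.1 One confounded step

Put $v_*=pc/\theta<p$. The inequality $v_*\ge1$ is equivalent to $(p-1)c\ge\rho$, that is, to $p\ge1/\sigma^2$. So it holds.

**Lemma 3.** Let $\chi(s,s')\ge0$ and $1\le v<p$. Then
$$\|(\chi P)f\|_v\le\|\chi\|_{L^p(\nu\otimes P)}\|f\|_{F(v)},\qquad F(v)=\rho^2\frac{vp}{p-v}+\sigma^2q\ \ge q. \tag{4}$$
Moreover, for every $v\ge v_*$,
$$\|Gf\|_v\le(1+2\delta)^{v_*/v}\|f\|_{\theta^2v}. \tag{5}$$

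*Proof.* Hölder's inequality in $s'$ gives
$$|(\chi P)f(s)|\le\Big(\int\chi^p\,P(s,ds')\Big)^{1/p}\big(P|f|^q(s)\big)^{1/q}.$$
Let $z=vp/(p-v)$, so that $1/v=1/p+1/z$ and $z\ge q$. Hölder's inequality in $s$, followed by Assumption 4, gives
$$\|(\chi P)f\|_v\le\|\chi\|_{L^p}\,\big\|P|f|^q\big\|_{z/q}^{1/q}\le\|\chi\|_{L^p}\,\|f\|_{\rho^2z+\sigma^2q}.$$
This is (4).

At $v=v_*$ we have $z=pc/\rho$. Since $\sigma^2q=pc^2$, we get $F(v_*)=pc\theta=\theta^2v_*$. For $v=\lambda v_*$ with $\lambda\ge1$, Jensen's inequality and (4) give
$$\|Gf\|_v^\lambda\le\big\|G|f|^\lambda\big\|_{v_*}\le(1+2\delta)\|f\|_{\theta^2v}^\lambda .\qquad∎$$

We record that $\theta^2v_*=F(v_*)>1$.

### C.2 Proposition 1 and Theorem 3

**Proof of Proposition 1.** Say that a probability measure $m$ has *order* $v\ge1$ if $m(f)\le e\|f\|_v$ for all $f\ge0$. Order $v$ implies every larger order.

We claim that if $m$ has order $v$, then $mJ_i$ has order $A_i^2v+B$. For $J_i=P$ this is Assumption 4, since $\sigma^2\le B$. For $J_i=G$, put $D=v_*(1+\log(1+2\delta))$, so that $B=\theta^2D$. Let $\lambda=(v+D)/v$. By Jensen's inequality and (5),
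$$m(Gf)\le m\big((Gf)^\lambda\big)^{1/\lambda}\le e^{v/(v+D)}\|Gf\|_{v+D}\le e^{v/(v+D)}(1+2\delta)^{v_*/(v+D)}\|f\|_{\theta^2(v+D)} .$$
The prefactor is at most $e$, which proves the claim.

Suppose $dm/d\nu\le M$. Then $m(f)\le m(f^v)^{1/v}\le M^{1/v}\|f\|_v$, so $m$ has some finite order $v$. Iterating the claim and reversing the i.i.d. sequence gives
$$mQ^n(f)\le e\,\mathsf E\|f\|_{\tilde V_n},\qquad \tilde V_n=A_1^2\cdots A_n^2\,v+B\sum_{j=0}^{n-1}A_1^2\cdots A_j^2 .$$
By (3) and the strong law of large numbers, $\tilde V_n\to V<\infty$ almost surely. For bounded $f\ge0$, dominated convergence gives $\limsup_n mQ^n(f)\le e\,\mathsf E\|f\|_V$.

By invariance,
$$\mu_e(f)\le mQ^n(f)+\|\mu_e-m\|\sup f. \tag{6}$$
Since $\mu_e\ll\nu$, we can choose $m$ with bounded density and $\|\mu_e-m\|$ arbitrarily small. This proves the result for bounded $f$. Monotone convergence extends it to all $f\ge0$. ∎

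**Proof of Theorem 3(i).** By (3), $\mathsf EA^k<1$. If $k\le2$, subadditivity gives
$$\mathsf E(V/B)^{k/2}\le\sum_j(\mathsf EA^k)^j<\infty.$$
If $k>2$, Minkowski's inequality gives
$$\big(\mathsf E(V/B)^{k/2}\big)^{2/k}\le\sum_j(\mathsf EA^k)^{2j/k}<\infty.$$
Proposition 1 now yields $\mu_e(|\Phi|)\le e\Lambda\,\mathsf EV^{k/2}\le K\Lambda B^{k/2}$. ∎

For a signed measure $m$ and $v\ge1$, define
$$[m]_v=\sup\{|m(f)|:\ f\text{ bounded},\ \|f\|_v\le1\}.$$
This quantity is nonincreasing in $v$ and is at least $\|m\|$.

**Proof of Theorem 3(ii).** The number $F=F(2)$ is strictly decreasing in $p>2$. At $p=2/(1-\rho)$ it equals $2\rho+2(1-\rho)=2$. Hence $1<F<2$ when $p>p_\infty$.

For a probability measure $m$, Jensen's inequality with exponent $2/F$ gives $[m]_2\le[m]_F^{F/2}$. Combining this with (4) for $\chi=g$, we get
$$[mQ]_2\le\big((1+\delta)[m]_2\big)^{F/2}.$$
So $\limsup_n[mQ^n]_2\le(1+\delta)^{F/(2-F)}$ whenever $m$ has bounded density. By (6), the same bound holds for $[\mu_e]_2=\|d\mu_e/d\nu\|_2$. Assumption 3 implies $d\nu/d\mu_b\le C$, so $\mathbb Ew^2\le C\|d\mu_e/d\nu\|_2^2$. ∎

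### C.3 The linear upper bound in Theorem 2

**Step 1: Contraction by nominal steps.** Apply Assumption 4 with $v=2$ to $1+tf$, where $f$ is bounded and $\nu(f)=0$. Comparing the terms of order $t^2$ gives $\|Pf\|_2\le\rho\|f\|_2$. Thus, for $m$ of zero mass,
$$[mP]_2\le\rho[m]_2,\qquad[mP]_{1+\rho^2(v-1)}\le[m]_v. \tag{7}$$

**Step 2: Drift of the exponent.** Put $B_0=\theta^2v_*$. Assumption 4, together with (5) at the exponent $v+v_*$, gives
$$[mJ_i]_{A_i^2v+B_0}\le(1+2\delta)[m]_v\qquad(v\ge1).$$
Let $V_0=v$ and $V_i=A_i^2V_{i-1}+B_0$. Then
$$[mJ_1\cdots J_n]_{V_n}\le(1+2\delta)^n[m]_v. \tag{8}$$

Since $\mathsf E\log A<0$, there is $\kappa\in(0,1]$ with $\omega:=\mathsf EA^{2\kappa}<1$. Define $L>1$ by $L^\kappa=2B_0^\kappa/(1-\omega)^2$. By subadditivity, for every $n\ge1$,
$$\mathsf EV_n^\kappa\le\omega v^\kappa+\frac{B_0^\kappa}{1-\omega}=\omega v^\kappa+\frac{1-\omega}2L^\kappa. \tag{9}$$

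**Step 3: Contraction over a block.** By (7), we can fix $n\ge1$ such that $[mP^n]_2\le\frac14[m]_L$ for all $m$ of zero mass. Set
$$\varepsilon=\frac{b^n}{8L^\kappa},\qquad\psi(v)=1+\varepsilon v^\kappa,\qquad N(m)=\inf_{v\ge1}\psi(v)[m]_v\ \ge\|m\| .$$
Let $m$ have zero mass, write $m'=mJ_1\cdots J_n$, and fix $v\ge1$.

Suppose first that $v\ge L$. Using (8), (9) and $\psi(v)\le2v^\kappa$,
$$\mathsf EN(m')\le(1+2\delta)^n\big(1-\varepsilon(1-\omega)/4\big)\psi(v)[m]_v .$$

Suppose next that $v\le L$. With probability $b^n$ all $n$ steps are nominal, and then $N(m')\le\psi(2)[m]_v/4\le\frac34[m]_v$. On the complementary event we use (8), noting that $\mathsf EV_n^\kappa\le L^\kappa$ by (9). This gives
$$\mathsf EN(m')\le(1+2\delta)^n\big(\tfrac34b^n+1-b^n+\varepsilon L^\kappa\big)[m]_v=(1+2\delta)^n(1-b^n/8)[m]_v .$$

Take the infimum over $v$. There are $\delta_0>0$ and $\zeta<1$, depending only on $p,\rho,b$, such that $\mathsf EN(m')\le\zeta N(m)$ whenever $\delta\le\delta_0$. Markov kernels preserve zero mass and do not increase $\|\cdot\|$. Iterating over independent blocks therefore gives
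$$\|mQ^t\|\le\zeta^{\lfloor t/n\rfloor}N(m). \tag{10}$$

**Step 4: Conclusion.** Let $\delta\le\delta_0$. Hölder's inequality gives $[\nu Q-\nu]_q\le\delta$. Summing (10) yields
$$\|\nu Q^t-\nu\|\le\frac{n\,\psi(q)}{1-\zeta}\,\delta\qquad\text{for all }t.$$
Also by (10), $\|(m-\nu)Q^t\|\to0$ for every probability measure $m$ with bounded density. Approximating $\mu_e$ by such measures shows that $\|\nu Q^t-\mu_e\|\to0$. Hence $\|\mu_e-\nu\|\le K\delta$.

For $\delta>\delta_0$, the same bound follows from $\|\mu_e-\nu\|\le2$. So every compatible value lies within $K\eta$ of $R_0$. ∎

## D Proofs: Lower bounds

### D.1 Theorem 4

Fix $k\in[0,\infty)$. Since $L^p$ norms increase with $p$, it suffices to build compatible models when $p=p_k$. Then $\mathsf EA^k=1$ if $k>0$, and $\mathsf E\log A=0$ if $k=0$. Here $P(x,\cdot)=N(\rho x,\sigma^2)$ and $\nu=N(0,1)$.

**Step 1: The kernels.** Take $L\ge\max\{1,2/c\}$ and $L<M\le\infty$. Let $\alpha_M(x)=0$ for $x<L$, and let
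$$\alpha_M(x)=(1-b)\,(1-L/x)\,\min\{1,(M-x)_+\}\qquad(x\ge L).$$
Define
$$Q_M(x,\cdot)=(1-\alpha_M(x))\,P(x,\cdot)+\alpha_M(x)\,\mathrm{Unif}[\theta x-2,\ \theta x-1].$$

Since $Q_M\ge bP$, the chain is irreducible and compact sets are small. For finite $M$, the conditional mean of the next squared state is at most $\rho^2x^2$ plus a constant. By the Foster–Lyapunov criterion [19, Theorems 11.3.4 and 14.3.7], these facts imply that $Q_M$ is positive Harris and that its invariant law $\mu_M$ has a finite second moment. Every row of $Q_M$ has a Lebesgue density, so $\mu_M\ll\nu$.

**Step 2: The budget.** For $x<L$ we have $g=1$. For $x\ge L$,
$$g-b\ge(1-b)L/x,\qquad |g-1|^p\le1+\gamma^p,$$
where $\gamma(x,\cdot)$ is the density of the uniform component with respect to $P(x,\cdot)$.

On the support of that component, $0\le y-\rho x\le cx-1$. Since $(p-1)c^2=\sigma^2$,
$$\int\gamma^p\,P(x,dy)\le K\exp\Big(\frac{(p-1)(cx-1)^2}{2\sigma^2}\Big)=K\exp\Big(\frac{(x-1/c)^2}2\Big).$$
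The factor $e^{x^2/2}$ cancels against the density of $\nu$. By (2),
$$\mathbb E|h-1|^p\le K\int_L^\infty x^{p-1}\big(e^{-x^2/2}+e^{-x/c}\big)\,dx,$$
with $K$ independent of $L$ and $M$. Fix $L$ so large that the right side is strictly below $\eta^p$. Lemma 2 then realizes every $Q_M$ with $M<\infty$ as a compatible model.

**Step 3: The untruncated chain.** We show that $Q_\infty$ has no invariant probability measure if $k=0$, and none with $\int x_+^k\,d\mu<\infty$ if $k>0$.

Let $\varphi=0$ on $(-\infty,1]$. For $x\ge1$, let
$$\varphi(x)=\begin{cases}x^k-x^j,\quad j=\max\{k/2,\ k-1/2\},&\text{if }k>0,\\[2pt] \log x+x^j-1,\quad j=-1/2,&\text{if }k=0.\end{cases}$$
In both cases $\varphi$ is nondecreasing and unbounded, $\varphi'(x)=O(x^{k-1})$, and $j>k-1$.

As $x\to\infty$, the additive noise in either component of $Q_\infty$ changes $\varphi$ by $O(x^{k-1})$ in absolute mean. This follows from the mean value theorem, except on the event $|\sigma Z|>\rho x/2$, whose contribution decays faster than any power of $x$. Also $\alpha_\infty(x)=1-b+O(1/x)$ and $\varphi(\theta x)-\varphi(\rho x)=O(x^k)$. Hence
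$$Q_\infty\varphi(x)-\varphi(x)=\mathsf E\varphi(Ax)-\varphi(x)+O(x^{k-1})=|1-\mathsf EA^j|\,x^j+O(x^{k-1}).$$
The last equality uses the strict power mean inequality, which gives $\mathsf EA^j<1$ if $k>0$ and $\mathsf EA^j>1$ if $k=0$.

Thus $Q_\infty\varphi>\varphi$ on some ray $[x_1,\infty)$. Put $f=(\varphi-\varphi(x_1))_+$. On that ray, $Q_\infty f\ge Q_\infty\varphi-\varphi(x_1)>f$. Off it, $Q_\infty f>0=f$. So $Q_\infty f>f$ everywhere.

Suppose an invariant law of the excluded kind exists, and let $(X,X')$ be a stationary transition. The increment $f(X')-f(X)$ is integrable:

- If $k>0$, this holds because $f(x)\le x_+^k$.
- If $k=0$, its conditional absolute mean given $X=x$ is bounded. For large $x$ this follows from the estimates above. On any left half-line, both $f$ and $Q_\infty f$ are bounded.

By stationarity, $\min\{f(X'),n\}-\min\{f(X),n\}$ has mean zero. By dominated convergence, so does $f(X')-f(X)$. This contradicts $Q_\infty f>f$.

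**Step 4: Removing the truncation.** The uniform component is supported on $[0,\infty)$. So the negative part of the next state has conditional mean at most $\rho x_-+\sigma$, and
$$\int x_-\,d\mu_M\le\frac{\sigma}{1-\rho}. \tag{11}$$

Let $\mu$ be a vague limit of $\mu_M$ along a sequence $M\to\infty$. Take continuous, compactly supported functions $\phi\ge0$ and $0\le\chi\le1$. The function $Q_\infty\phi$ is continuous and agrees with $Q_M\phi$ on $(-\infty,M-1]$. Therefore
$$\mu(\chi\,Q_\infty\phi)=\lim\mu_M(\chi\,Q_M\phi)\le\lim\mu_M(\phi)=\mu(\phi).$$
Letting $\chi\uparrow1$ gives $\mu Q_\infty\le\mu$. The two measures have the same finite mass, so $\mu$ is invariant.

If $k=0$, Step 3 forces every such $\mu$ to be zero. Together with (11), this gives $\mu_M((r,\infty))\to1$ for every $r$. Reflecting the construction through the origin sends the same probability to $0$. This proves (i).

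If $k>0$, suppose that $\int x_+^k\,d\mu_M$ stays bounded along a sequence $M\to\infty$. By (11) that sequence is tight. Any limit point is then an invariant probability measure with $\int x_+^k\,d\mu<\infty$, contradicting Step 3. This proves (ii).

If $p<p_\infty$, choose a finite $k>0$ with $p\le p_k$. Since $\mu_b=\nu$, Hölder's inequality gives
$$\mu_e(|s|^k)\le\|w\|_r\,\big\||s|^k\big\|_{r/(r-1)}.$$
So (ii) implies (iii). ∎

### D.2 The lower bounds in Theorem 2

**The case $p\le p_0$.** Theorem 4(i) and Nelson's theorem give $W(\eta)=1$. We now pass to finite state spaces. Fix one of the kernels $Q=Q_M$ above, with $k=0$ and $M<\infty$. Its density $g$ is bounded, and $g-b$ is bounded away from zero.

Take nested finite partitions of $\mathbb R$ into nondegenerate intervals that generate the Borel sets, each with a cut at $0$. Let $E_n$ be conditional expectation under $\nu$ given the $n$-th partition. Regard $P_n=E_nPE_n$ and $Q_n=E_nQE_n$ as positive stochastic matrices on the cells. The matrix $P_n$ preserves the cell probabilities of $\nu$. It satisfies Assumption 4 because $E_n$ contracts every $L^v$.

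The density $g_n$ of $Q_n$ with respect to $P_n$ is the conditional mean of $g$ under $\nu\otimes P$, given the two cells. It obeys the same upper and lower bounds as $g$, and $g_n\to g$ almost everywhere by martingale convergence. So the cost (2) converges to that of $Q$, and the budget holds for large $n$.

The operator $P$ is Hilbert–Schmidt on $L^2(\nu)$, being self-adjoint with eigenvalues $\rho^i$, $i\ge0$. Since $g$ is bounded, $Q$ is Hilbert–Schmidt too, so its adjoint $Q^*$ is compact. The invariant density $w_n$ of $Q_n$ satisfies $w_n=E_nQ^*w_n$, and $E_n\to I$ strongly.

Every subsequence of $w_n/\|w_n\|_2$ therefore has a further subsequence that converges in $L^2$ to a nonnegative fixed point of $Q^*$ of norm one. By uniqueness of the invariant law, this limit is a multiple of $d\mu_M/d\nu$. Normalizing the integrals gives $w_n\to d\mu_M/d\nu$ in $L^2$.

The values of $\Phi=\mathbb I[s>0]$ thus converge, both for $Q_M$ and for its reflection. Lemma 2 gives the two finite models the same observed law. Taking $M$ large, and then $n$ large, produces finite instances whose width is arbitrarily close to $1$.

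**The case $p>p_0$.** Let $P$ draw i.i.d. fair bits, which satisfies Assumption 4 for every $\rho$. Let $\Phi(s)=s$, and take
$$g(s,s')=1+t(2s'-1),\qquad t=\tfrac12\min\{\eta,\tfrac12\}.$$
Then $g-b\ge1/4$, so (2) is at most $(2t)^p\le\eta^p$. This model has value $1/2+t/2$, and the unconfounded model has value $1/2$. Hence $W(\eta)\ge t/2$. Together with Appendix C.3, this completes the proof of Theorem 2. ∎
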